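\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}
\usepackage{amsthm,hyperref}

\newcommand{\abs}[1]{|#1|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A One-Flip Proof of Optimal Elimination for Nonparametric Envelope Extraction in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
	In this paper, we revisit the problem of dividing a time series between two signals with the least total $L_1$ drift. Gokcesu and Gokcesu solve it by path tracking, and their main theorem discards a path class once the series steps over the sample at which that class waits. We prove this theorem directly from the loss by flipping a single label, with no recursion and no auxiliary lemma. The same flip shows that at most three of the remaining classes need to be examined at any step. Consequently, a series of length $T$ can be split optimally in $O(T)$ time. This bound holds for every input, and a counting argument takes the place of the earlier model-by-model probabilistic analysis.
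\end{abstract}

\section{Introduction}

\subsection{Envelope Extraction}
Envelope and peak detection methods commonly depend on a window length, a threshold or a template. The formulation of Gokcesu and Gokcesu \cite{gg} has no such parameter. It hands each sample to one of two signals so that the two together move as little as possible, and it is solved by a Viterbi-type recursion \cite{viterbi} in $O(T^2)$ time.

The main theorem of that work \cite[Theorem 1]{gg} identifies states of the recursion that can be dropped. Its proof combines the recursion with an elimination lemma and the equality case of the triangle inequality. Efficiency is then established by estimating the number of remaining states in five stochastic settings, two of which call on ballot theorems. The resulting expected running times include $O(T\log T)$ for i.i.d.\ samples and $O(T^{3/2})$ for random walks. We know of no other proof of the theorem.

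\subsection{Server Problems}
The same optimization is the offline two-server problem \cite{mms} on the real line, with free starting positions. In a general metric space, the offline $k$-server problem can be solved in $O(kT^2)$ time by minimum cost flow \cite{ckpv}. The elimination criterion of \cite{gg} corresponds to the usual domination between configurations of a work function \cite{kouts}. A version with two servers on a line has also appeared in programming contests \cite{atcoder}, where the standard solution uses range minimum trees and logarithmic time per request.

\subsection{Running Extrema}
Ordered lists of the samples that are above, or below, all later samples are a standard tool in running maximum-minimum filters \cite{douglas,lemire}. The two stacks used below are Lemire's monotonic wedge \cite{lemire} without a window. The idea of charging the work to the removed entries is also found there.

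\subsection{Contributions and Organization}
Our first contribution is a proof of \cite[Theorem 1]{gg} that uses only the definition of the loss. The original proof is already short, and both proofs rest on the additivity of length along a segment. What we remove is the machinery around that fact: the recursion, its transition costs and the separate elimination lemma. Relabeling is itself a familiar device, and \cite[Lemma 1]{gg} exchanges whole tails of the two signals for a different purpose.

The larger saving is in the efficiency result that the theorem serves. A second use of the same flip gives a worst case $O(T)$ algorithm, whose analysis involves no probability. We are not aware of an earlier statement of this bound.

\autoref{sec:formulation} fixes the notation. \autoref{sec:method} proves the theorem and derives the algorithm. \autoref{sec:analysis} bounds the running time and, for completeness, recovers the survivor estimates of \cite{gg}. \autoref{sec:conclusion} summarizes.

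\section{Problem Formulation}\label{sec:formulation}
Let $x_1,\ldots,x_T$ be real numbers, where $T\geq 2$. A \emph{split} of $x_1,\ldots,x_t$ is a choice of labels $s_1,\ldots,s_t\in\{0,1\}$. Each sample is \emph{linked} to the latest earlier sample with the same label, if there is one. A link between $x_i$ and $x_j$ has length $\abs{x_i-x_j}$, and the \emph{loss} of a split is the total length of its links. We seek a split of the whole series with the least loss.

This is the objective of \cite{gg}: the two labels are the two signals, the loss is the sum of their $L_1$ drifts, and the first sample of each signal is free.

\begin{definition}
	A \emph{switch} of a split is an index $\tau$ with $s_\tau\neq s_{\tau+1}$. The \emph{class} of a split is its last switch, or $0$ if it has none. For $0\leq\tau<t$, we write $L_{t,\tau}$ for the least loss of a split of $x_1,\ldots,x_t$ in class $\tau$.
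\end{definition}

In a class $\tau\geq1$, one signal waits at $x_\tau$ while the other takes all of $x_{\tau+1},\ldots,x_t$. Staying in a class for one more step adds $\abs{x_{t+1}-x_t}$ to the loss. Hence,
\begin{align}
	M_\tau\triangleq L_{t,\tau}-\sum_{u=1}^{t-1}\abs{x_{u+1}-x_u}\label{eq:M}
\end{align}
is the same for all $t>\tau$, and $M_0=0$. We denote the interval covered by step $t$ by
\begin{align}
	I_t\triangleq[\min(x_t,x_{t+1}),\max(x_t,x_{t+1})].
\end{align}

\section{Methodology}\label{sec:method}

\subsection{Path Tracking}
We first recall the recursion of \cite{gg}. It explains what survival means and is needed for the algorithm, but the proof of \autoref{thm:main} does not use it. For real $y$, let
\begin{align}
	V_0(y)\triangleq0,&&V_\tau(y)\triangleq M_\tau+\abs{y-x_\tau},\quad\tau\geq1.
\end{align}

\begin{proposition}[\cite{gg}]\label{thm:recursion}
	For $1\leq t<T$,
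	\begin{align}
		M_t=\min_{0\leq\tau<t}V_\tau(x_{t+1})-\abs{x_{t+1}-x_t}.\label{eq:rec}
	\end{align}
	\begin{proof}
		A split of $x_1,\ldots,x_{t+1}$ in class $t$ is an arbitrary split of $x_1,\ldots,x_t$, say in class $\tau$, followed by a change of label. The last sample adds a link of length $\abs{x_{t+1}-x_\tau}$ if $\tau\geq1$, and no link if $\tau=0$. Minimizing and using \eqref{eq:M} gives \eqref{eq:rec}.
	\end{proof}
\end{proposition}

In particular, our $M_\tau$ coincide with those of \cite{gg}. Let $\tau_t$ be a minimizer in \eqref{eq:rec}, and let $\tau^*$ minimize $M_\tau$ over $0\leq\tau<T$. Then $\tau^*,\tau_{\tau^*},\ldots$, followed until $0$ is reached, are the switches of an optimal split.

\subsection{Optimal Elimination}
In the terminology of \cite{gg}, $M_i$ with $i\geq1$ \emph{does not survive} when $M_j+\abs{x_i-x_j}\leq M_i$ for some $j\notin\{0,i\}$. The next statement is \cite[Theorem 1]{gg}, together with the guarantee that class $j$ can stand in for class $i$ in every later minimization.

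\begin{theorem}\label{thm:main}
	Let $1\leq i<j<T$ and $x_i\in I_j$. Then $M_i$ does not survive:
	\begin{align}
		M_j+\abs{x_i-x_j}\leq M_i.\label{eq:dom}
	\end{align}
	In particular, $M_j\leq M_i$, and $V_j(y)\leq V_i(y)$ for all $y$.
	\begin{proof}
		Take a best split of $x_1,\ldots,x_{j+1}$ in class $i$ and flip its last label. The new split is in class $j$, and the only change in the links is that $x_{j+1}$ is joined to $x_i$ instead of $x_j$. Since $x_i$ lies between $x_j$ and $x_{j+1}$, this saves $\abs{x_i-x_j}$, which proves \eqref{eq:dom}. The last claim follows from $\abs{y-x_j}\leq\abs{y-x_i}+\abs{x_i-x_j}$.
	\end{proof}
\end{theorem}

\subsection{Linear Time Algorithm}
The flip is also informative when $x_i\notin I_j$.

\begin{lemma}\label{thm:screen}
	Let $1\leq i<j<T$. If $x_j$ lies between $x_i$ and $y$, endpoints included, then $V_j(y)\leq V_i(y)$.
	\begin{proof}
		Wherever $x_i$ lies, the same flip lengthens the last link by at most $\abs{x_i-x_j}$. Thus $M_j\leq M_i+\abs{x_i-x_j}$. Add $\abs{y-x_j}$ to both sides.
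	\end{proof}
\end{lemma}

Algorithm~\ref{alg} stores the classes waiting below the current sample in a stack $\mathcal{L}$, and those waiting above it in a stack $\mathcal{U}$. \autoref{thm:main} allows it to remove the classes that a step covers. Lemma~\ref{thm:screen} allows it to skip everything beneath the two remaining tops.

\begin{algorithm}[t]
	\caption{Optimal splitting with two stacks}\label{alg}
	\begin{algorithmic}[1]
		\STATE Set $M_0=0$ and start with empty stacks $\mathcal{L},\mathcal{U}$.
		\FOR{$t=1,\ldots,T-1$}
		\STATE Pop each stack for as long as it has a top index $i$ with $x_i\in I_t$.
		\STATE Let $C_t$ consist of $0$, the indices just popped, and the top of each nonempty stack.
		\STATE Choose $\tau_t\in C_t$ minimizing $V_\tau(x_{t+1})$.
		\STATE Set $M_t=V_{\tau_t}(x_{t+1})-\abs{x_{t+1}-x_t}$.
		\STATE Push $t$ on $\mathcal{L}$ if $x_t\leq x_{t+1}$, and on $\mathcal{U}$ otherwise.
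		\ENDFOR
		\STATE Choose $\tau^*\in\{0,\ldots,T-1\}$ minimizing $M_\tau$.
		\STATE Output the switches $\tau^*,\tau_{\tau^*},\ldots$, stopping before $0$.
	\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{thm:correct}
	Algorithm~\ref{alg} outputs an optimal split for every input, however its ties are broken.
	\begin{proof}
		Before step $t$, list the sample values of $\mathcal{L}$ from bottom to top, then $x_t$, then those of $\mathcal{U}$ from top to bottom. This list is nondecreasing. Indeed, this is trivial for $t=1$. If it holds at $t$, the pops leave all of $\mathcal{L}$ below $I_t$ and all of $\mathcal{U}$ above $I_t$. The push then puts $x_t$ on the correct side of $x_{t+1}$, so it holds at $t+1$.

		By induction on $t$, it suffices to show that $C_t$ contains the largest minimizer $i$ in \eqref{eq:rec}. Suppose it does not, so that $i\geq1$. If $i$ was popped at a step $j<t$, then $j>i$, and $j$ is also a minimizer by \autoref{thm:main}. Otherwise, after the pops of step $t$, the index $i$ lies beneath a top $j>i$. By the ordering, $x_j$ is between $x_i$ and $x_{t+1}$, so $j$ is also a minimizer by Lemma~\ref{thm:screen}. Both cases contradict the choice of $i$.
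	\end{proof}
\end{proposition}

\section{Complexity Analysis}\label{sec:analysis}
We count additions, subtractions, comparisons and stack operations at unit cost.

\subsection{Arbitrary Input}
\begin{corollary}\label{thm:linear}
	An optimal split of any series of length $T$ can be computed in $O(T)$ time and memory.
	\begin{proof}
		Each index is popped at most once, and $C_t$ has at most three members besides those popped at step $t$. Hence $\sum_t\abs{C_t}\leq4(T-1)$. Step $t$ takes $O(\abs{C_t})$ time, and the final minimization and backtracking take $O(T)$. We store $O(1)$ numbers per sample.
	\end{proof}
\end{corollary}

This single bound is at least as strong as each of the total running time bounds in \cite{gg}. That work also estimates the number of survivors, and we recover these estimates below, although the running time no longer depends on them.

Let $S_T$ count the classes $1\leq i<T$ that \autoref{thm:main} does not eliminate, which are exactly those left in the stacks. Let $A_n$ be the event that $x_{T-n}$ is strictly above all $n$ later samples, and $B_n$ the event that it is strictly below them. For $i\leq T-2$, the intervals $I_{i+1},\ldots,I_{T-1}$ cover the whole range of $x_{i+1},\ldots,x_T$. Therefore,
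\begin{align}
	\mathbb{E}[S_T]\leq1+\sum_{n=2}^{T-1}\left(\mathbb{P}(A_n)+\mathbb{P}(B_n)\right).\label{eq:S}
\end{align}

\subsection{I.i.d.\ Processes}
\begin{corollary}
	For i.i.d.\ samples with any distribution, $\mathbb{E}[S_T]\leq2\ln T$.
	\begin{proof}
		By symmetry, as in the classical count of records, $A_n$ and $B_n$ each have probability at most $1/(n+1)$. Thus \eqref{eq:S} is at most $2\sum_{m=2}^T1/m\leq2\ln T$.
	\end{proof}
\end{corollary}

\subsection{Random Walks}
We use the standard time reversal of a walk and Doob's inequality \cite{durrett}, which states that a square integrable martingale satisfies $\mathbb{E}[\max_{n\leq T}R_n^2]\leq4\,\mathbb{E}[R_T^2]$.

\begin{corollary}
	Let the increments $x_{t+1}-x_t$ be i.i.d.\ copies of $\delta$, with mean $0$ and variance $0<\sigma^2<\infty$. Then
	\begin{align}
		\mathbb{E}[S_T]\leq1+\frac{8\sigma}{\mathbb{E}\abs{\delta}}\sqrt{T}.
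	\end{align}
	\begin{proof}
		The sequence $R_n=x_{T-n}-x_T$, $0\leq n<T$, is a walk with steps distributed as $-\delta$. Extend it by one independent step, and let $H_n=\max_{0\leq m\leq n}R_m$. On $A_n$, we have $R_n=H_n$, so $H_{n+1}-H_n$ is the positive part of the next step. That positive part is independent of $A_n$ and has mean $\mathbb{E}\abs{\delta}/2$. Since $H_n$ is nondecreasing and $H_0=0$,
		\begin{align}
			\frac{\mathbb{E}\abs{\delta}}{2}\sum_{n=2}^{T-1}\mathbb{P}(A_n)\leq\mathbb{E}[H_T]\leq2\sigma\sqrt{T}.
		\end{align}
		The walk $-R_n$ gives the same bound for $B_n$. Now apply \eqref{eq:S}.
	\end{proof}
\end{corollary}

\subsection{All-time Extrema}
\begin{corollary}
	Suppose that the events $\{x_t=\max_{u\leq t}x_u\}$ are independent, with nonincreasing probabilities $p_t>0$. Suppose the same for the minima, with probabilities $q_t>0$. Then $\mathbb{E}[S_T]\leq p_T^{-1}+q_T^{-1}$.
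	\begin{proof}
		On $A_n$, none of the last $n$ samples is an all-time maximum, so $\mathbb{P}(A_n)\leq(1-p_T)^n$. Likewise, $\mathbb{P}(B_n)\leq(1-q_T)^n$. Sum the geometric series in \eqref{eq:S}.
	\end{proof}
\end{corollary}

\begin{remark}
	Independence is used implicitly in \cite[Corollary 5]{gg}, and it cannot simply be omitted. Let $x_t=\varepsilon t$ with a single fair random sign $\varepsilon$. Then $p_t=q_t=1/2$ for $t\geq2$, but \eqref{eq:rec} gives $M_t=-1$ for all $t\geq1$, so every class survives. Scanning all survivors at each step takes quadratic time on this input, while Corollary~\ref{thm:linear} still applies.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Flipping the last label of a split replaces one link by another. When the waiting sample lies on the last step, the new link is a part of the old one, and this is the elimination theorem of \cite{gg}. In general, the new link is longer by at most the distance between the two earlier samples, and this confines the search to the tops of two stacks. Together, the two observations give an optimal split of every time series in linear time.

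\end{document}
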